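\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{An Elementary Proof of Uniform Convergence for Kantorovich Regression with Mixed Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kantorovich regression relates a distribution-valued response to distributional and Euclidean predictors through transport potentials based at Wasserstein barycenters. Kim and Zhu proved that its empirical Sobolev loss converges uniformly, at rate $n^{-1/2}$ in dimension one and $n^{-1/8}$ in higher dimensions. Their multivariate proof combines a recent convergence rate for barycenters with Berman's stability theorem. We give a short proof under the same assumptions that uses neither result and needs no empirical process theory. The argument also improves the multivariate rate to $n^{-1/6}$ in general, and to the optimal $n^{-1/2}$ when the population barycenters have full support.
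\end{abstract}

\section{Introduction}

When each observation in a study is a probability distribution, regression requires a substitute for the deviation of an observation from its mean. Optimal transport supplies one. The Wasserstein barycenter [Agueh and Carlier, 2011] acts as the mean, and the Kantorovich potential from the barycenter to an observation records the deviation. The Kantorovich regression model of Kim and Zhu [2026] is built on these potentials and is fitted by minimizing a Sobolev loss.

The main asymptotic result for this model is a uniform rate of convergence for the loss [Kim and Zhu, 2026, Theorem 4.1]. The difficulty is that the barycenters are estimated, so every fitted potential depends on the whole sample. Moreover, the predictor potentials are based at one empirical barycenter but integrated against another. In dimension $d>1$, Kim and Zhu rely on two external results. The first is an $n^{-1/4}$ rate for empirical barycenters [Le\'on and Niles-Weed, 2026]. The second is the $1/2$-H\"older stability of transport maps, which Berman [2021] proved using complex geometry. Together they give $n^{-1/8}$.\footnote{We take this description, including the quoted barycenter rate, from Section 4 of Kim and Zhu [2026]; we have not examined their supplementary proofs. We know of no other proof of the theorem.}

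In this paper, we estimate the maps in the opposite direction, from the observations to the barycenter. A single duality inequality controls these maps and the barycenter at once. We then return to the forward maps with no loss of rate. On the line this step is the observation that the area between two increasing graphs can be computed along either axis, and in higher dimensions it follows from monotonicity and Tonelli's theorem. Finally, the loss is an integrated variance of residuals that are affine in the parameters. Uniformity in the parameters therefore reduces to the error of a single sample covariance.

Each step has precedents. Bounding the error of a map by a duality gap goes back to Ambrosio [see Gigli, 2011] and is widely used in map estimation [H\"utter and Rigollet, 2021; Manole et al., 2024]. Our inequality \eqref{eq:basic} is a sample version of the variance inequality of Chewi et al. [2020, Theorem 6], with the errors of the individual maps retained. Le Gouic et al. [2023] obtained a nonasymptotic $n^{-1/2}$ rate for barycenters under a curvature restriction, which reads $\gamma_-+\gamma_+<1$ in the notation below. We avoid that restriction, at the price of an asymptotic statement, by the classical device of a uniform law of large numbers for Hessians. The fact that a large deviation of a monotone map persists on a ball underlies known $L^\infty$ estimates [Bouchitt\'e et al., 2007; Goldman and Otto, 2020; Guti\'errez and Montanari, 2021]. Here we integrate it to obtain a linear $L^1$ bound. Writing a function of bounded variation as a mixture of indicators is standard [van der Vaart and Wellner, 1996], and Kim and Zhu use a discrete version for computation. Table~\ref{tab:comparison} compares the two proofs.

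\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
 & Kim and Zhu [2026] & This paper\\ \hline
Barycenter error, $d>1$ & cited rate theorem & duality (Lemma~\ref{lem:bary})\\
Map error, $d>1$ & Berman's theorem & monotonicity (Lemma~\ref{lem:inverse})\\
Rate, $d=1$ & $n^{-1/2}$ & $n^{-1/2}$\\
Rate, $d>1$, full support & $n^{-1/8}$ & $n^{-1/2}$\\
Rate, $d>1$, general & $n^{-1/8}$ & $n^{-1/6}$
\end{tabular}
\caption{Ingredients and conclusions. Full support refers to the population barycenters.}
\label{tab:comparison}
\end{table}

\section{Preliminary}\label{sec:pre}

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $D$ be its diameter. We identify each measure in $\mathcal P_{\rm ac}(\Omega)$, the set of absolutely continuous probability measures on $\Omega$, with its density. Put $c(x,y)=\|x-y\|^2/2$ and $\phi^c(y)=\inf_{x\in\Omega}\{c(x,y)-\phi(x)\}$. A function $\phi$ is $c$-concave if $\phi=\phi^{cc}$ on $\Omega$.

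We use the following textbook facts [Santambrogio, 2015, Chapter 1 and Propositions 7.17 and 7.18]. Let $\omega,\mu\in\mathcal P_{\rm ac}(\Omega)$ with $\inf_\Omega\mu>0$. There is exactly one $c$-concave function $\phi=\phi_{\omega\to\mu}$, the centered Kantorovich potential, such that
\begin{equation}\label{eq:dual}
\int\phi\rd\omega=0,\qquad \int\phi^c\rd\mu=\tfrac12W_2^2(\omega,\mu).
\end{equation}
For any bounded probability density $\omega'$, the right derivative of $\frac12W_2^2((1-t)\omega+t\omega',\mu)$ at $t=0$ is $\int\phi\rd\omega'$. The maps $T=\id-\nabla\phi$ and $S=\id-\nabla\phi^c$ are defined Lebesgue-a.e.\ and take values in $\Omega$, so $\|\nabla\phi\|\le D$ and $|\phi|\le D^2$. They satisfy $T_\#\omega=\mu$ and $S\circ T=\id$ $\omega$-a.e. The duality gap
\[
G(x,y)=c(x,y)-\phi(x)-\phi^c(y)\ge0
\]
vanishes at $(x,T(x))$ and at $(S(y),y)$. Hence, wherever $T(x)$ and $S(y)$ are defined,
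\begin{equation}\label{eq:mono}
\langle S(y)-x,\;y-T(x)\rangle=G(x,y)+G(S(y),T(x))\ge0.
\end{equation}

Now let $\mu_1,\mu_2,\dots$ be i.i.d.\ random densities that are bounded away from zero on $\Omega$. The barycenters $\bar\mu,\bar\mu_n\in\mathcal P_{\rm ac}(\Omega)$ minimize $\E W_2^2(\cdot,\mu_1)$ and $\avg W_2^2(\cdot,\mu_i)$, respectively. Differentiating the first functional along $(1-t)\bar\mu+t\omega'$, by bounded convergence, gives $\int\E\phi_{\bar\mu\to\mu_1}\rd\omega'\ge0$ for every $\omega'$ as above. With the centering in \eqref{eq:dual}, this is the first-order condition
\begin{equation}\label{eq:foc}
\E\phi_{\bar\mu\to\mu_1}\ge0\ \text{ on }\Omega,\quad\text{with equality on the support }\mathrm{sp}(\bar\mu).
\end{equation}
In particular, $\E\nabla\phi_{\bar\mu\to\mu_1}=0$ holds $\bar\mu$-a.e. The same argument gives $\avg\nabla\phi_{\bar\mu_n\to\mu_i}=0$ $\bar\mu_n$-a.e. We also use that $\bar\mu_n\to\bar\mu$ weakly almost surely [Le Gouic and Loubes, 2017], and that for $d=1$ barycenters are obtained by averaging quantile functions [Panaretos and Zemel, 2020, Chapter 3].

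\section{Kantorovich Regression}\label{sec:KR}

We recall the setting of Kim and Zhu [2026]. The data are i.i.d.\ tuples $(\nu_i,\mu_i^1,\dots,\mu_i^p,\bm X_i)$ in $\mathcal P_{\rm ac}(\Omega)^{p+1}\times\mathbb R^q$. Write $\mu_i^0=\nu_i$ and $Z_i^k=X_i^k-\E X_i^k$, and set
\[
\phi_i^j=\phi_{\bar\mu^j\to\mu_i^j},\qquad \widehat\phi_i^j=\phi_{\bar\mu_n^j\to\mu_i^j},\qquad j=0,\dots,p.
\]
As in their paper, the population barycenters share one support, which we call $A$. Let
\[
\mathbb K(\gamma_-,\gamma_+)=\{\phi\in\mathcal C^2(\Omega):\ \|\nabla\phi\|\le D,\ -\gamma_-I_d\preceq\nabla^2\phi\preceq\gamma_+I_d\}.
\]

For a sign vector $\bm\delta\in\{1,-1\}^p$, the set $\Theta_{\bm\delta}$ consists of all $\theta=(f_1,\dots,f_p,\psi_1,\dots,\psi_q)$ with
\[
f_j\in\mathcal C^2([a,b]),\quad 0\le\delta_jf_j'\le\kappa^j_{1,\bm\delta},\quad -\kappa^j_{2,\bm\delta}\le\delta_jf_j''\le0,\quad \psi_k\in\mathbb K(\rho^k_{\bm\delta},\rho^k_{\bm\delta}).
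\]
Put $\Theta=\bigcup_{\bm\delta}\Theta_{\bm\delta}$. The parameter $f_j$ acts on a potential by $f_j\circledcirc\phi=\delta_jf_j(\delta_j\phi)$, and the fixed interval $[a,b]$ contains all the arguments that occur. The population and empirical regression functions are
\begin{align*}
h_{\theta,i}&=\sum_{j=1}^p\Big(f_j\circledcirc\phi_i^j-\E[f_j\circledcirc\phi_1^j]\Big)+\sum_{k=1}^qZ_i^k\psi_k,\\
\widehat h_{\theta,i}&=\sum_{j=1}^p\Big(f_j\circledcirc\widehat\phi_i^j-\frac1n\sum_{l=1}^nf_j\circledcirc\widehat\phi_l^j\Big)+\sum_{k=1}^q\Big(X_i^k-\frac1n\sum_{l=1}^nX_l^k\Big)\psi_k,
\end{align*}
and the corresponding Sobolev losses are
\[
L(\theta)=\E\|\nabla\phi_1^0-\nabla h_{\theta,1}\|_{L^2(\bar\nu)}^2,\qquad
\widehat L(\theta)=\avg\|\nabla\widehat\phi_i^0-\nabla\widehat h_{\theta,i}\|_{L^2(\bar\nu_n)}^2 .
\]
The model holds with parameter $\check\theta$ if, on $A$, the conditional mean of $\phi_i^0$ given the predictors is $h_{\check\theta,i}$.

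\section{Asymptotic Theory}\label{sec:asym}

The following result contains Theorem 4.1 of Kim and Zhu [2026]. It does not require the model to hold. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Assume that, for all $i$, $0\le j\le p$ and $1\le k\le q$:
\begin{enumerate}
\item[(1)] $\inf_\Omega\mu_i^j\ge C_1$ almost surely, for a constant $C_1>0$;
\item[(2)] $\|\bar\mu_n^j\|_\infty=O_p(1)$;
\item[(3)] $|Z_i^k|\le l^k$ almost surely, and $l^k$ and the bounds defining $\Theta$ are finite constants;
\item[(4)] almost surely $\phi_i^j$ agrees on $A$ with a member of $\mathbb K(\gamma_-,\gamma_+)$, where $\gamma_+<1$ if $d>1$.
\end{enumerate}
Then $A=\Omega$ whenever $d=1$, and in every dimension
\[
\sup_{\theta\in\Theta}|\widehat L(\theta)-L(\theta)|=O_p(\tau_n),\qquad
\tau_n=\begin{cases}n^{-1/2},&A=\Omega;\\ n^{-1/6},&A\ne\Omega.\end{cases}
\]
\end{theorem}

Kim and Zhu state (4) as $\phi_i^j\in\mathbb K(\gamma_-,\gamma_+)$. If this is imposed on the $c$-concave potential on all of $\Omega$, then $A=\Omega$ and the rate is $n^{-1/2}$ in every dimension. Indeed, for $d>1$ the map $\id-\nabla\phi_i^j$ is then an injection of $\Omega$ into itself that already sends $A$ onto $\Omega$. Our wording also covers potentials that are defined on $A$ and extended smoothly in some other way.

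The rate for the loss passes to the estimator, which sharpens their Theorem 4.2. Let $d_h^2(\theta,\theta')=\E\|\nabla h_{\theta,1}-\nabla h_{\theta',1}\|^2_{L^2(\bar\nu)}$.

\begin{theorem}\label{thm:estimator}
Suppose that (1)--(4) hold, that the model holds with $\check\theta\in\Theta$, and that $\widehat\theta_n$ minimizes $\widehat L$ over $\Theta$. Then $d_h^2(\widehat\theta_n,\check\theta)=O_p(\tau_n)$.
\end{theorem}

Theorem~\ref{thm:main} rests on three lemmas, each stated under (1)--(4). From here on, $C$ denotes a deterministic constant that may change between occurrences and does not depend on $n$, $i$, $x$ or $\theta$.

The first two lemmas concern a fixed $j$, which we suppress. Let $T_i,S_i$ be the maps associated with $\phi_i$ in Section~\ref{sec:pre}, and let $\widehat T_i,\widehat S_i$ be those associated with $\widehat\phi_i$. Thus $S_i$ and $\widehat S_i$ carry the same measure $\mu_i$ to $\bar\mu$ and $\bar\mu_n$, respectively.

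\begin{lemma}\label{lem:bary}
If $d=1$, then $A=\Omega$. In every dimension,
\[
\varepsilon_n:=\avg\int\|\widehat S_i-S_i\|\rd\mu_i+\bar\mu_n(\Omega\setminus A)=O_p(\tau_n).
\]
\end{lemma}

The second lemma reverses the direction of the maps. Its conclusion is in terms of Lebesgue measure, which is what lets us integrate predictor potentials against the response barycenter.

\begin{lemma}\label{lem:inverse}
Almost surely, $\displaystyle\int_A\|\widehat T_i-T_i\|\rd x\le C\int_\Omega\|\widehat S_i-S_i\|\rd y$.
\end{lemma}

The third lemma involves only i.i.d.\ quantities. For $\theta\in\Theta_{\bm\delta}$, define the uncentered residual
\begin{equation}\label{eq:residual}
R_i^\theta=\nabla\phi_i^0-\sum_{j=1}^pf_j'(\delta_j\phi_i^j)\nabla\phi_i^j-\sum_{k=1}^qZ_i^k\nabla\psi_k\quad\text{on }A,
\end{equation}
using the continuous versions of the gradients given by (4). Set $R_i^\theta=0$ outside $A$. For i.i.d.\ vectors $Y_i$, write $\Var Y=\E\|Y_1-\E Y_1\|^2$. For any vectors $Y_1,\dots,Y_n$ with average $\bar Y$, write $\Var_nY=\avg\|Y_i-\bar Y\|^2$.

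\begin{lemma}\label{lem:variance}
For every $x\in A$, $\displaystyle\ \E\sup_{\theta\in\Theta}|\Var_nR^\theta(x)-\Var R^\theta(x)|\le Cn^{-1/2}$.
\end{lemma}

\begin{remark}
The rate $n^{-1/2}$ cannot be improved. On $\Omega=[0,1]^d$, let every $\mu_i^j$ be the image of the uniform law under the map that adds $U_i\sin(\pi x_1)/\pi$ to the first coordinate, where $U_i\sim\mathrm{Unif}[-1/4,1/4]$. Barycenters of product measures are computed coordinatewise, so (1)--(4) hold with any bounded covariates. At $\theta=0$ we get $\widehat L(0)-L(0)=(\Var_nU-\Var U)/(2\pi^2)$, which has exact order $n^{-1/2}$ by the central limit theorem. We do not claim that $n^{-1/6}$ is optimal when $A\ne\Omega$.
\end{remark}

\appendix
\section{Proofs}

We first record what (4) gives when $d>1$. Put $\alpha=1-\gamma_+>0$ and $\beta=1+\gamma_-$. On $A$, the map $T_i$ has a version that is $\alpha$-strongly monotone and $\beta$-Lipschitz. It pushes $\bar\mu$ to $\mu_i$, so it is a bijection from $A$ onto $\mathrm{sp}(\mu_i)=\Omega$. Its inverse is a version of $S_i$. With $\sigma=\alpha/\beta^2$ and $\Lambda=1/\alpha\ge\sigma$, we therefore have, for all $y,y'\in\Omega$,
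\begin{equation}\label{eq:S}
\langle S_i(y)-S_i(y'),y-y'\rangle\ge\sigma\|y-y'\|^2,\qquad \|S_i(y)-S_i(y')\|\le\Lambda\|y-y'\|.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:bary}}

Let $d=1$. By (1), the quantile function $Q_i$ of $\mu_i$ is an increasing homeomorphism from $[0,1]$ onto $\Omega$. So are $\bar Q=\E Q_1$ and $\bar Q_n=\avg Q_i$, and hence $A=\Omega$. Since $S_i=\bar Q\circ Q_i^{-1}$ and $\widehat S_i=\bar Q_n\circ Q_i^{-1}$,
\[
\E\varepsilon_n=\int_0^1\E|\bar Q_n(t)-\bar Q(t)|\rd t\le Dn^{-1/2}.
\]

Let $d>1$, and let $G_i$ be the duality gap of $\phi_i$. The function $G_i(x,\cdot)$ has gradient $S_i-x$, so it is $\sigma$-strongly convex by \eqref{eq:S}. Its minimum over $\Omega$ is $0$ and is attained at $T_i(x)$. Thus
\[
\frac\sigma2\|y-T_i(x)\|^2\le c(x,y)-\phi_i(x)-\phi_i^c(y).
\]
Take $y=\widehat T_i(x)$ and integrate against $\bar\mu_n$. By \eqref{eq:dual}, the right side becomes
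\[
\tfrac12W_2^2(\bar\mu_n,\mu_i)-\tfrac12W_2^2(\bar\mu,\mu_i)-\int\phi_i\rd\bar\mu_n .
\]
Averaging over $i$ and using the minimality of $\bar\mu_n$ gives
\begin{equation}\label{eq:basic}
\frac\sigma2\Delta^2\le-\int\bar\phi_n\rd\bar\mu_n,\qquad\text{where }\ \Delta^2=\avg\|\widehat T_i-T_i\|^2_{L^2(\bar\mu_n)},\quad\bar\phi_n=\avg\phi_i.
\end{equation}
For $x\in A$ we have $x=S_i(T_i(x))$, so
\begin{equation}\label{eq:back}
\|x-S_i(\widehat T_i(x))\|\le\Lambda\|\widehat T_i(x)-T_i(x)\|.
\end{equation}
Outside $A$ the left side is at most $D$. Its integral against $\bar\mu_n$ equals $\int\|\widehat S_i-S_i\|\rd\mu_i$. Hence
\[
\varepsilon_n\le\Lambda\Delta+(D+1)\,\bar\mu_n(\Omega\setminus A),
\]
and it remains to bound these two terms.

\medskip\noindent\emph{Case $A=\Omega$.}
The map $S_i\circ\widehat T_i$ pushes $\bar\mu_n$ to $\bar\mu$, so \eqref{eq:back} gives $W_2(\bar\mu_n,\bar\mu)\le\Lambda\Delta$. Let $H_n=\sup_\Omega\|\nabla^2\bar\phi_n\|_{\rm op}$. In \eqref{eq:basic}, apply Taylor's formula to $\bar\phi_n$ along an optimal coupling of $\bar\mu$ and $\bar\mu_n$. Since $\int\bar\phi_n\rd\bar\mu=0$,
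\[
\frac\sigma2\Delta^2\le\Lambda\Delta\,\|\nabla\bar\phi_n\|_{L^2(\bar\mu)}+\frac12H_n\Lambda^2\Delta^2 .
\]
By \eqref{eq:foc}, $\E\phi_1$ vanishes on $\Omega$, and so do $\E\nabla\phi_1$ and $\E\nabla^2\phi_1$. Therefore $\E\|\nabla\bar\phi_n\|^2_{L^2(\bar\mu)}\le D^2/n$. The Hessians $\nabla^2\phi_i$ are bounded, centered, i.i.d.\ elements of the separable Banach space $\mathcal C(\Omega;\mathbb R^{d\times d})$, so the strong law of large numbers gives $H_n\to0$ almost surely. The last term is thus eventually absorbed by the left side, and $\Delta=O_p(n^{-1/2})$.

\medskip\noindent\emph{Case $A\ne\Omega$.}
By \eqref{eq:basic}, \eqref{eq:foc}, assumption (2) and the pointwise bound $\E|\bar\phi_n-\E\phi_1|\le D^2n^{-1/2}$,
\[
\frac\sigma2\Delta^2\le\|\bar\mu_n\|_\infty\int_\Omega|\bar\phi_n-\E\phi_1|\rd x=O_p(n^{-1/2}).
\]
Next, the densities $\mu_i$ are uniformly bounded. Indeed, by (2) there is a constant $M$ such that, with positive probability, $\|\bar\mu_n\|_\infty\le M$ for infinitely many $n$. The weak limit $\bar\mu$ inherits this bound. Since $\mu_i(B)=\bar\mu(S_i(B))$ for Borel sets $B$, \eqref{eq:S} gives $\|\mu_i\|_\infty\le M\Lambda^d$. As $\Omega$ is convex, the points within distance $t$ of $\partial\Omega$ therefore have $\mu_i$-mass at most $Ct$.

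If $x\notin A$, the gradient $S_i-x$ of $G_i(x,\cdot)$ never vanishes, so the minimizer $T_i(x)$ lies on $\partial\Omega$. Then either $\widehat T_i(x)$ is within $t$ of $\partial\Omega$, or $\|\widehat T_i(x)-T_i(x)\|>t$. Chebyshev's inequality, averaged over $i$, gives
\[
\bar\mu_n(\Omega\setminus A)\le Ct+\Delta^2/t^2 .
\]
The choice $t=n^{-1/6}$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:inverse}}

We drop the index $i$. If $d=1$, then $T$ and $\widehat T$ are increasing homeomorphisms of $\Omega$ with inverses $S$ and $\widehat S$. Both integrals equal the area between the two graphs.

Let $d>1$, and put $g=32\sigma^{-1}\|\widehat S-S\|$ and $\eta=\sigma/(64\Lambda)$. Fix $x\in A$ at which $\widehat T$ is defined. Write $y_0=T(x)$, $y_1=\widehat T(x)$, $m=(y_0+y_1)/2$ and $r=\|y_1-y_0\|$, and suppose $r>0$. The set
\[
B=\{y\in\Omega:\|y-m\|\le\eta r\}
\]
contains $m+(\eta r/D)(\Omega-m)$, so its volume is at least $r^d/C$. For $y\in B$, the distances from $y$ to $y_0$ and to $y_1$ both lie in $[r/4,r]$. We use \eqref{eq:mono} for $(\widehat T,\widehat S)$, then $x=S(y_0)$, and then \eqref{eq:S}. For a.e.\ $y\in B$ this gives
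\begin{align*}
r\|S(y)-\widehat S(y)\|&\ge\langle S(y)-\widehat S(y),\,y_1-y\rangle\ \ge\ \langle S(y)-x,\,y_1-y\rangle\\
&=\langle S(y)-S(y_0),\,(y-y_0)+2(m-y)\rangle\ \ge\ \frac{\sigma r^2}{16}-2\Lambda\eta r^2=\frac{\sigma r^2}{32}.
\end{align*}
Thus $\|y-T(x)\|\le r\le g(y)$ a.e.\ on $B$. The integrand below is therefore at least $r^{1-d}$ there, and
\[
\|\widehat T(x)-T(x)\|=r\le C\int_\Omega\frac{\mathbf 1\{\|y-T(x)\|\le g(y)\}}{\|y-T(x)\|^{d-1}}\rd y .
\]
This bound is trivial when $r=0$. Integrate it over $x\in A$ and substitute $x=S(z)$, whose Jacobian is at most $\Lambda^d$. Tonelli's theorem and polar coordinates yield
\[
\int_A\|\widehat T-T\|\rd x\le C\int_\Omega\int_{\|z-y\|\le g(y)}\frac{\mathrm dz}{\|z-y\|^{d-1}}\rd y\le C\int_\Omega g(y)\rd y,
\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:variance}}

There are finitely many sign vectors, and both variances are sums over coordinates. It thus suffices to treat one $\bm\delta$ and one coordinate of $R_i^\theta(x)$. Insert
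\[
f_j'(t)=f_j'(a)+\int_a^bf_j''(s)\,\mathbf 1\{s\le t\}\rd s
\]
into \eqref{eq:residual}. The $\ell$th coordinate then takes the form $\int v_\theta(s)\,\xi_i(s)\rd\lambda(s)$, where $\lambda$ consists of $1+p+q$ unit atoms together with Lebesgue measure on $p$ copies of $[a,b]$. The weights $v_\theta$ are
\[
1,\qquad -f_j'(a),\qquad -\partial_\ell\psi_k(x),\qquad -f_j''(s),
\]
and the corresponding variables $\xi_i$ are
\[
\partial_\ell\phi_i^0(x),\qquad \partial_\ell\phi_i^j(x),\qquad Z_i^k,\qquad \mathbf 1\{s\le\delta_j\phi_i^j(x)\}\,\partial_\ell\phi_i^j(x).
\]
The weights are deterministic and bounded by $C$. The $\xi_i$ are i.i.d., bounded by $C$, and do not involve $\theta$. By bilinearity, for every $\theta$ the sample and population variances of this coordinate differ by at most
\[
C\iint\big|\Cov_n(\xi(s),\xi(t))-\Cov(\xi(s),\xi(t))\big|\rd\lambda(s)\rd\lambda(t),
\]
where $\Cov_n$ is the sample covariance. This bound is free of $\theta$. A sample covariance of bounded variables is a Lipschitz function of three sample means, so the integrand has expectation at most $Cn^{-1/2}$. \qed

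\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Potentials.} Fix and suppress $j$. If $V$ is bounded by $C$ on $\Omega$ and is $C$-Lipschitz on $A$, then
\begin{equation}\label{eq:test}
\Big|\int V\rd(\bar\mu_n-\bar\mu)\Big|\le\avg\int|V\circ\widehat S_i-V\circ S_i|\rd\mu_i\le C\varepsilon_n ,
\end{equation}
because $S_i$ takes values in $A$ and $\mu_i(\widehat S_i\notin A)=\bar\mu_n(\Omega\setminus A)$.

Let $w_i=\widehat\phi_i-\phi_i$, so that $\nabla w_i=T_i-\widehat T_i$, and let $m_i$ be the Lebesgue mean of $w_i$ over $A$. The set $A$ is $\Omega$ or a bi-Lipschitz image of $\Omega$, so the Poincar\'e inequality $\int_A|w_i-m_i|\rd x\le C\int_A\|\nabla w_i\|\rd x$ holds. Together with Lemma~\ref{lem:inverse} and $\mu_i\ge C_1$, it gives
\[
\avg\int_A\big(|w_i-m_i|+\|\nabla w_i\|\big)\rd x\le C\varepsilon_n .
\]
The centering of the two potentials implies $\int w_i\rd\bar\mu_n=\int\phi_i\rd(\bar\mu-\bar\mu_n)$. By \eqref{eq:test} with $V=\phi_i$,
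\[
|m_i|\le\int|w_i-m_i|\rd\bar\mu_n+C\varepsilon_n\le\|\bar\mu_n\|_\infty\int_A|w_i-m_i|\rd x+C\varepsilon_n .
\]
Restoring $j$ and applying (2) and Lemma~\ref{lem:bary}, we conclude that
\[
J_n:=\sum_{j=0}^p\avg\int_A\big(|\widehat\phi_i^j-\phi_i^j|+\|\nabla\widehat\phi_i^j-\nabla\phi_i^j\|\big)\rd x=O_p(\tau_n).
\]

\medskip\noindent\emph{Losses.} Define $\widehat R_i^\theta$ on $\Omega$ by formula \eqref{eq:residual} with $\widehat\phi_i^j$ in place of $\phi_i^j$. The response gradients are centered, as noted after \eqref{eq:foc}. Hence $L(\theta)=\int\Var R^\theta\rd\bar\nu$ and $\widehat L(\theta)=\int\Var_n\widehat R^\theta\rd\bar\nu_n$, so
\begin{align*}
\widehat L(\theta)-L(\theta)={}&\int(\Var_n\widehat R^\theta-\Var_nR^\theta)\rd\bar\nu_n+\int\Var_nR^\theta\rd(\bar\nu_n-\bar\nu)\\
&+\int(\Var_nR^\theta-\Var R^\theta)\rd\bar\nu .
\end{align*}
We bound the three terms in absolute value, uniformly in $\theta$.

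All residuals are bounded by $C$, and each $f_j'$ is bounded and Lipschitz. The first term is therefore at most $C\|\bar\nu_n\|_\infty J_n+C\bar\nu_n(\Omega\setminus A)=O_p(\tau_n)$. By (3) and (4), the function $\Var_nR^\theta$ is bounded by $C$ and is $C$-Lipschitz on $A$, so the second term is $O_p(\tau_n)$ by \eqref{eq:test} with $j=0$. The third term is $O_p(n^{-1/2})$ by Lemma~\ref{lem:variance}, Tonelli's theorem and Markov's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:estimator}}

Under the model, $\nabla\phi_1^0-\nabla h_{\check\theta,1}$ has conditional mean zero given the predictors, a.e.\ on $A$. Expanding the square gives $L(\theta)-L(\check\theta)=d_h^2(\theta,\check\theta)$ for every $\theta\in\Theta$. Since $\widehat L(\widehat\theta_n)\le\widehat L(\check\theta)$, it follows that $d_h^2(\widehat\theta_n,\check\theta)\le2\sup_\Theta|\widehat L-L|=O_p(\tau_n)$. \qed

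\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Agueh, M., \& Carlier, G. (2011). Barycenters in the Wasserstein space. \emph{SIAM Journal on Mathematical Analysis}, 43, 904--924.

Berman, R. J. (2021). Convergence rates for discretized Monge--Amp\`ere equations and quantitative stability of optimal transport. \emph{Foundations of Computational Mathematics}, 21, 1099--1140.

Bouchitt\'e, G., Jimenez, C., \& Rajesh, M. (2007). A new $L^\infty$ estimate in optimal mass transport. \emph{Proceedings of the American Mathematical Society}, 135, 3525--3535.

Chewi, S., Maunu, T., Rigollet, P., \& Stromme, A. J. (2020). Gradient descent algorithms for Bures--Wasserstein barycenters. \emph{Conference on Learning Theory}. arXiv:2001.01700.

Gigli, N. (2011). On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proceedings of the Edinburgh Mathematical Society}, 54, 401--409.

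Goldman, M., \& Otto, F. (2020). A variational proof of partial regularity for optimal transportation maps. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 53, 1209--1233.

Guti\'errez, C. E., \& Montanari, A. (2021). $L^\infty$-estimates in optimal transport for non quadratic costs. arXiv:2106.02899.

H\"utter, J.-C., \& Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. \emph{Annals of Statistics}, 49, 1166--1194.

Kim, K., \& Zhu, C. (2026). Kantorovich regression analysis of random distributions with mixed predictors. arXiv:2603.08511.

Le Gouic, T., \& Loubes, J.-M. (2017). Existence and consistency of Wasserstein barycenters. \emph{Probability Theory and Related Fields}, 168, 901--917.

Le Gouic, T., Paris, Q., Rigollet, P., \& Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{Journal of the European Mathematical Society}, 25, 2229--2250.

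Le\'on, U. M., \& Niles-Weed, J. (2026). Wasserstein least squares: A canonical regression method for probability distributions. Preprint.

Manole, T., Balakrishnan, S., Niles-Weed, J., \& Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. \emph{Annals of Statistics}, 52, 966--998.

Panaretos, V. M., \& Zemel, Y. (2020). \emph{An Invitation to Statistics in Wasserstein Space}. Springer.

Santambrogio, F. (2015). \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser.

van der Vaart, A. W., \& Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup
\end{document}
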